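# The cost of an unknown regression function in tests for normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much power a test for normal errors loses because the regression function has to be estimated. The design is fixed, and the alternatives are local with a polynomial score $a$. For symmetric linear smoothers with small leverages and small bias, subject to a weak invertibility condition, we expand the rejection probability of every permutation, location and scale invariant test. The effect of using residuals consists of a multiple of the mean squared error of the smoother and a skewness term caused by its bias. For an equidistant design and a periodic Sobolev ball of smoothness $s\ge2$, we then find the smallest worst-case loss over all tests. Expressed as a number of observations, it is asymptotically $n\|a'\|^2/\|a\|^2$ times Pinsker's minimax risk.

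AMS Classification: 62G10, 62G08, 62G20

Keywords and Phrases: goodness-of-fit, residuals, deficiency, Pinsker's constant, parametric bootstrap, bandwidth choice

## 1 Introduction

Consider the regression model
$$Y_i=\sigma\{m(x_i)+\varepsilon_i\},\qquad i=1,\dots,n, \tag{1.1}$$
with a fixed design, independent identically distributed errors, and unknown $m$ and $\sigma>0$. Normality of the errors is usually checked by applying a test for independent data to residuals. To first order it makes no difference how flexible the fit is. Neumeyer, Dette and Nagel (2004) obtain the same limit for the residual process of a kernel estimator as for that of least squares with an intercept. Much more first order theory is available [see for example Pierce and Kopecky (1979), Akritas and Van Keilegom (2001), Khmaladze and Koul (2009) or Chown, Bissantz and Dette (2019)]. Even the error density can be estimated as well as if the errors were observed [see Efromovich (2005)].

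Two features of the paper of Neumeyer, Dette and Nagel lie beyond this theory. They report that their nonparametric tests are usually less powerful than their parametric ones. Moreover, their theorems require a bandwidth with $nh^4\to0$, while their simulations use $h$ of order $n^{-1/5}$. This leads to the following question. *How many observations does it cost not to know $m$, and how should one smooth to keep this cost small?* The appropriate measure is the deficiency of Hodges and Lehmann (1970).

Our first purpose is to compute the effect of a symmetric linear smoother on an arbitrary invariant test, under local alternatives with a polynomial score. No smoothness of the test is needed, so the Kolmogorov–Smirnov and Shapiro–Wilk tests are included. Our second purpose is to find the exact minimax deficiency over all tests, for an equidistant design and a periodic Sobolev ball of smoothness $s\ge 2$. For the ball $\int(m'')^2\le L^2$, it is asymptotically about $1.20\,L^{2/5}n^{1/5}$ observations against skewness and $1.60\,L^{2/5}n^{1/5}$ against kurtosis.

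The closest earlier results known to us concern estimation. Hall and Marron (1990) studied second order terms for the error variance. Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006) found constants of the type of Pinsker (1980) in second order semiparametric risks, and like them we use Pinsker's filter and prior. The effect of least squares on the skewness and kurtosis statistics goes back to Anscombe (1961). These results concern moments. Here we need probabilities of arbitrary invariant events, with an error much smaller than $n^{-1/2}$. We combine imaginary Gaussian noise, a device used for measurement error by Stefanski (1989), with an expansion of permutation mixtures in the spirit of Roos (2015) and Han and Niles-Weed (2024).

Section 2 contains the expansion and its bootstrap version, Section 3 the minimax theorem and Section 4 examples. The theorems are proved in the Appendix. We do not treat other null distributions or nonsymmetric smoothers, such as the local linear estimator on an interval.

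## 2 Tests based on the residuals of a linear smoother

### 2.1 Local alternatives and invariant tests

Let $\gamma$, $\varphi$ and $\Phi$ denote the standard normal law, its density and its distribution function. For functions, $\|\cdot\|$ is the norm of $L^2(\gamma)$, and $H_k$ are the monic Hermite polynomials.

[**A 1**] The error density $f_n$ is proportional to $(1+a/\sqrt n)_+\,\varphi$, where $a=\sum_{k=3}^d a_kH_k$ is a fixed real polynomial.

The null hypothesis is $a=0$. These polynomials are dense among the scores orthogonal to location and scale. We write
$$Na=\sum_k ka_kH_k,\qquad\text{so that}\qquad\langle a,Na\rangle=\|a'\|^2 .$$

A test $\psi:\mathbb R^n\to[0,1]$ is called *invariant* if it is unchanged by permutations of the coordinates and by the maps $x\mapsto c_1x+c_2\mathbf 1$ with $c_1>0$. Put
$$\beta(u)=\int\psi(x)\prod_{i=1}^n\Big(1+\frac{u(x_i)}{\sqrt n}\Big)\,d\gamma^n(x),$$
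and let $\dot\beta(a)[u]$ be the derivative at $a$ in the direction $u$. Up to an error smaller than every power of $1/n$, $\beta(a)$ is the power of $\psi$ when it is applied to the true errors.

### 2.2 The expansion

We identify $m$ with the vector of its values. For a nonrandom matrix $S$, let $\widehat\varepsilon=(I-S)Y$ be the residuals and put $b=(I-S)m$.

[**A 2**] $S$ is symmetric and $S\mathbf 1=\mathbf 1$. Let $t\ge1$ be its operator norm, $S_0=S-\mathbf 1\mathbf 1^T/n$, and $\Lambda=\min(|S_0|,1)$ in the sense of spectral calculus. For constants $\delta,\nu>0$ and some $\varrho\in[n^{-1},n^{-1/2-\delta}]$,
$$t^2\max_i\Lambda_{ii}\le\varrho,\qquad \frac1n\sum_i b_i^4\le\varrho^2,$$
and all eigenvalues of $S_0$ have distance at least $n^{-\nu}$ from $1$.

For $0\le S\le I$ the first inequality is a bound on the leverages. The last condition prevents a test from recognizing that the residuals lie in a subspace. Define
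$$R=\frac1n\sum_ib_i^2+\frac{\operatorname{tr}S^2-1}{n},\qquad \kappa=\frac1n\sum_i\big\{b_i^3-3b_i(2S-S^2)_{ii}\big\}.$$
Thus $R+1/n$ is the average mean squared error of the smoother under the null hypothesis, in units of $\sigma^2$. Since $\sum b_i=0$, we have $\kappa=n^{-1}\sum b_i^3$ for circulant $S$.

**Theorem 2.1** *Assume model (1.1) with [A 1] and [A 2]. For every invariant test, as $n\to\infty$,*
$$E\psi(\widehat\varepsilon)=\beta(a)-\frac R2\,\dot\beta(a)[Na]+\frac{\sqrt n\,\kappa}{6}\,\dot\beta(a)[H_3]+O(\sqrt n\varrho^2). \tag{2.1}$$
*The two derivatives are bounded. These bounds and the constant in the remainder depend only on $a$, $\delta$ and $\nu$.*

The remainder is $o(\varrho)$. The term containing $R$ shrinks $a_k$ by the factor $1-kR/2$. This is also the leading effect of adding independent $\mathcal N(0,R)$ noise to each error and restandardizing.

### 2.3 The parametric bootstrap

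[**A 3**] The statistic $T$ is invariant under permutations and under $x\mapsto c_1x+c_2\mathbf 1$ for all $c_1\neq0$. Its distribution function $F_T$ under $\gamma^n$ is continuous.

An example is the Kolmogorov–Smirnov statistic with estimated mean and variance. Fix $\alpha\in(0,1)$, and let $\psi=I\{F_T(T)>1-\alpha\}$ be the test that uses the tables for independent data.

Following Neumeyer, Dette and Nagel (2004), one may instead generate $Y^*=SY+\widehat\sigma\varepsilon^*$, where $\widehat\sigma^2=|\widehat\varepsilon|^2/n$ and $\varepsilon^*\sim\gamma^n$ is independent of $Y$. The bootstrap test rejects if $F^*(T(\widehat\varepsilon))>1-\alpha$, where $F^*$ is the conditional distribution function of $T((I-S)Y^*)$.

**Theorem 2.2** *Assume [A 1]–[A 3]. Under the null hypothesis $E\psi(\widehat\varepsilon)=\alpha+O(\sqrt n\varrho^2)$. If also $t=1$ and $n^{-1}\sum(Sb)_i^4\le\varrho^2$, then, under the null hypothesis and under the local alternatives, the bootstrap test rejects with probability $E\psi(\widehat\varepsilon)+O(n^{1/2+\epsilon}\varrho^2)$ for every $\epsilon>0$.*

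## 3 The minimax deficiency in nonparametric regression

[**A 4**] The design is $x_i=i/n$. For fixed $s\ge2$ and $L>0$, the real function $m$ belongs to
$$\mathcal W=\Big\{\sum_{k\in\mathbb Z}\theta_ke^{2\pi\mathrm ikx}\ \Big|\ \sum_k|2\pi k|^{2s}|\theta_k|^2\le L^2\Big\}.$$

Pinsker's asymptotic minimax risk for estimating $m$ is
$$R_n^*=\{(2s+1)L^2\}^{1/(2s+1)}\Big(\frac{s}{\pi(s+1)n}\Big)^{2s/(2s+1)}.$$

We now admit all tests based on $Y$, possibly randomized, whose level is at most $\alpha$ for all $m\in\mathcal W$ and $\sigma>0$. Let $B_n$ be the supremum over these tests of the smallest power against $f_n$, as $m\in\mathcal W$ and $\sigma$ vary.

Let $B^0_{n,j}$ be the power of the level $\alpha$ Neyman–Pearson test of $\varphi$ against $f_n$, based on $j$ directly observed errors. The deficiency is
$$D_n=n-\min\{j\mid B^0_{n,j}\ge B_n\}.$$

**Theorem 3.1** *Assume model (1.1) with [A 1], $a\ne0$, and [A 4]. Let $z_\alpha=\Phi^{-1}(1-\alpha)$. Then*
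$$B^0_{n,n}-B_n=(1+o(1))\,\varphi(z_\alpha-\|a\|)\,\frac{\|a'\|^2}{2\|a\|}\,R_n^* \tag{3.1}$$
*and*
$$D_n=(1+o(1))\,\frac{\|a'\|^2}{\|a\|^2}\,nR_n^*. \tag{3.2}$$

For $a=a_kH_k$ the factor $\|a'\|^2/\|a\|^2$ equals $k$.

**Remark 3.2** The test attaining the bound depends on $a$, $s$ and $L$. For even $a$ it is the score test applied to the residuals of Pinsker's filter, at a slightly reduced nominal level. In general the skewness term in (2.1) can dominate $R_n^*$ and must be removed. To do so we use, with probability about $t^{-3}$, a second smoother whose bias is roughly $-t$ times that of the first. This nearly cancels the third moment of the bias, while the second moment hardly changes.

## 4 Examples

### 4.1 Linear regression and ANOVA models

Let $P$ be the hat matrix of a correct linear model with an intercept. Assume that its rank satisfies $2\le p\le n^{1/2-\delta}$, that the leverages are $O(p/n)$, and that the means are bounded. To meet the last condition of [A 2], take the slightly shrunken fit $S_0=(1-n^{-2})(P-\mathbf 1\mathbf 1^T/n)$. Then (2.1) becomes
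$$E\psi(\widehat\varepsilon)=\beta(a)-\frac{p-1}{2n}\,\dot\beta(a)[Na]+O(p^2n^{-3/2}).$$

### 4.2 Kernel estimators

Let $x_i=i/n$, and let $m$ be a fixed nonconstant $C^2$ function with period one. Let $S$ be the Nadaraya–Watson smoother on the circle, with a symmetric Lipschitz density $K$ supported in $[-1,1]$ and
$$n^{-1/2+\delta}\le h\le n^{-1/8-\delta}. \tag{4.1}$$

The matrix $S$ is circulant with eigenvalues $\lambda_j\in[-1,1]$, $-n/2<j\le n/2$. Parseval's identity for the weights and their differences gives $\sum\lambda_j^2(1+j^2h^2)=O(1/h)$. Hence $\sum|\lambda_j|=O(1/h)$ by the Cauchy–Schwarz inequality. Two adjacent weights exceed $c/n$ for some $c>0$, so that $|\lambda_j|\le1-c'n^{-3}$ for $j\ne0$.

With $\mu_K=\int u^2K(u)\,du$, Taylor's formula gives $b_i=-h^2\mu_Km''(x_i)/2+o(h^2)$ uniformly. Therefore
$$R\sim\frac{h^4\mu_K^2}{4}\int(m'')^2+\frac{\int K^2}{nh},\qquad \kappa=-\frac{h^6\mu_K^3}{8}\int(m'')^3+o(h^6).$$
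Theorems 2.1 and 2.2 apply with $\varrho\asymp R$, and their remainders are $o(R)$. In particular, no undersmoothing is needed. For $h\asymp n^{-1/5}$ and any statistic satisfying [A 3], the tables for independent data give the level $\alpha+O(n^{-11/10})$.

### 4.3 The bandwidth for the Kolmogorov–Smirnov test

Consider this test in the setting of Section 4.2, with $a=a_kH_k\neq0$. By Le Cam's third lemma, for real $\theta$,
$$\beta(\theta a)\to g(\theta)=P\Big(\sup_y\Big|\mathbb G(y)+\theta\int_{-\infty}^ya\,d\gamma\Big|>c_\alpha\Big).$$
Here $\mathbb G$ is the Gaussian limit of the estimated empirical process [see Durbin (1973)] and $c_\alpha$ is the limiting critical value.

By (A.1) below and Vitali's theorem, $g$ is analytic and $\dot\beta(a)[a]\to g'(1)$. The function $1-g$ is even, log-concave, analytic and nonconstant. Hence $g'(1)>0$.

For even $k$, reflection gives $\dot\beta(a)[H_3]=0$. The power lost by using residuals, with or without the bootstrap, is then $(1+o(1))\,kg'(1)R/2$. Within the range (4.1) it is asymptotically minimized by the bandwidth that is optimal for estimating $m$, which gives a loss of order $n^{-4/5}$. Under $nh^4\to0$ the loss is of larger order than $n^{-3/4}$.

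For $k=3$ and $\int(m'')^3\ne0$ there is an additional term of order $\sqrt nh^6$. It increases the power against one sign of skewness and decreases it against the other. The order of the larger of the two losses is smallest for $h\asymp n^{-3/14}$.

## A Appendix: Proofs

### A.1 Auxiliary results

The letters $C,c$ denote positive constants, and $\epsilon>0$ is arbitrarily small. We write $\operatorname{av}(v)=n^{-1}\sum v_i$, and functions act on vectors coordinatewise.

A quantity is *negligible* if it is $O(n^{-k})$ for all $k$. We write *w.o.p.* for "outside an event of negligible probability under normal errors". By hypercontractivity, a polynomial $X$ of bounded degree in Gaussian variables satisfies $|X|\le n^\epsilon(EX^2)^{1/2}$ w.o.p. [see Janson (1997)].

The likelihood ratio $\mathcal L=\prod f_n(\varepsilon_i)/\varphi(\varepsilon_i)$ has a bounded second moment, so negligible events remain negligible under [A 1]. Since $a(x)<-\sqrt n$ forces $|x|>cn^{1/(2d)}$, the $L^1(\gamma^n)$ distance between $\mathcal L$ and $\prod(1+a(\varepsilon_i)/\sqrt n)$ is negligible.

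We use two inequalities of Chatterjee.

(C1) [Chatterjee (2007), Proposition 1.1] If $c_{ij}\in[0,1]$, $\pi$ is a uniform permutation and $X=\sum c_{i\pi(i)}$, then $P(|X-EX|\ge x)\le2\exp\{-x^2/(4EX+2x)\}$.

(C2) [Chatterjee (2009), Theorem 2.2] Let $V$ be a nonconstant polynomial in a standard normal vector. Its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,(E|\nabla V|^4\,E\|\nabla^2V\|_{\rm op}^4)^{1/4}/\operatorname{Var}V$.

Fix an invariant test $\psi$. For complex functions in $L^2(\gamma)$ put
$$\Pi[G_1,\dots,G_n]=\int\psi\prod_iG_i(x_i)\,d\gamma^n,\qquad\|u\|_*=\|u\|+\sqrt n\,\Big|\int u\,d\gamma\Big|.$$
The form $\Pi$ is symmetric and multilinear. We write $O_*$ for bounds in the norm $\|\cdot\|_*$. From $\|1+u\|^2\le1+1/n+2\|u\|_*^2$ we obtain
$$|\beta(u)|\le\exp(1/2+\|u\|_*^2). \tag{A.1}$$
By Cauchy's estimates, the derivatives of $\beta$ of any fixed order are bounded on bounded sets with respect to $\|\cdot\|_*$, uniformly in $n$ and $\psi$.

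**Proposition A.1** *Let $G=1+a^\circ/\sqrt n$ with $\|a^\circ\|_*\le C$, and let $\sum u_i=0$. If $\eta^2=n^{-1}\sum\|u_i\|_*^2$ is sufficiently small, then*
$$\Pi[G+u_1,\dots,G+u_n]=\beta(a^\circ)-\frac1{2(n-1)}\sum_i\ddot\beta(a^\circ)[u_i,u_i]+O(\eta^3).$$

**Proof:** Let $\Pi_k$ be the $k$-linear form obtained by setting $n-k$ arguments of $\Pi$ equal to $G$. The coefficient of $z^k$ in $\beta(a^\circ+z\sqrt nu)$ is $\binom nk\Pi_k[u,\dots,u]$. For $\|u\|_*=1$, apply (A.1) on the circle $|z|=\sqrt{k/n}$ and use $\binom nk\ge(n/k)^k$. Polarization costs at most a factor $e^k$. Hence the norm of $\Pi_k$ is at most $C^k(k/n)^{k/2}$.

The left side of the assertion is $\sum_k\Pi_k[e_k]$, where $e_k$ is the $k$th elementary symmetric polynomial in the $u_i$, formed in the symmetric tensor algebra. As $\sum u_i=0$, it is the coefficient of $z^k$ in $\prod(1+zu_i)e^{-zu_i}$.

Replacing the coefficients of $(1+x)e^{-x}$ by their absolute values gives $2+(x-1)e^x$, which is at most $e^{x^2}$ for $x\ge0$. Therefore
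$$|\Pi_k[e_k]|\le C^k(k/n)^{k/2}\inf_{z>0}z^{-k}e^{n\eta^2z^2}\le(C'\eta)^k.$$
Finally $e_1=0$, $e_2=-\frac12\sum u_i\otimes u_i$ and $\ddot\beta(a^\circ)=(n-1)\Pi_2$. □

The transform $\mathcal Bu(z)=\int e^{zx-z^2/2}u(x)\,d\gamma(x)$ of Bargmann (1961) maps $H_k$ to $z^k$. It is an isometry onto the entire functions that are square integrable with weight $e^{-|z|^2}/\pi$. Thus
$$|\mathcal Bu(z)|\le\eta e^{|z|^2/4}\ \text{ for all }z\quad\Longrightarrow\quad\|u\|_*\le2\eta+\sqrt n\,|\mathcal Bu(0)|. \tag{A.2}$$
We write $A(z)=\mathcal Ba(z)=\sum a_kz^k$. This equals $Ea(\xi+z)$ for $\xi\sim\gamma$.

**Proposition A.2** *Let $\mathcal BG$ be of exponential type. Then $\Pi[G,\dots,G]$ is unchanged if $\mathcal BG(z)$ is replaced by $e^{\theta z}\mathcal BG(z)$ with $\theta\in\mathbb C$, or by*
$$e^{-\mu\zeta^2/2}\,\mathcal BG(\zeta),\qquad\zeta=z/\sqrt{1+\mu},\quad\mu\in\mathbb C,\ |\mu|<1/4.$$
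*Moreover, $\ddot\beta(a)[H_1,H_1]=O(n^{-1/2})$.*

**Proof:** For real $\theta$ and $\mu$ these operations shift and rescale the measure $G\,d\gamma$, so the claim follows from the invariance of $\psi$. The transformed functions depend holomorphically on $\theta$ and $\mu$ as elements of $L^2(\gamma)$, which gives the complex case.

A shift by $\theta/\sqrt n$ turns $a$ into $a+\theta H_1+O_*(n^{-1/2})$, uniformly for $|\theta|\le1$, by (A.2). Hence $\beta(a+\theta H_1)=\beta(a)+O(n^{-1/2})$, and Cauchy's estimate completes the proof. □

### A.2 Proof of Theorem 2.1

By invariance we may replace $\widehat\varepsilon$ by $b+M\varepsilon$, where $M=I-S_0$.

*Step 1: a mixture of complex product measures.* For an eigenvalue $\lambda$ of $S_0$ define $p_1,p_2,p_3$ as follows.

| | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|
| $0\le\lambda\le3/2$ | $\sqrt{\lambda(2-\lambda)}$ | $0$ | $\sqrt{\lambda/(2-\lambda)}$ |
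| $3/2<\lambda<3$ | $2-3\lambda/4$ | $2-5\lambda/4$ | $2$ |
| otherwise | $0$ | $\sqrt{\lambda^2-2\lambda}$ | $-\lambda/p_2$ |

In all cases $p_2^2-p_1^2=\lambda^2-2\lambda$ and $p_3(p_2-p_1)=-\lambda$. Furthermore,
$$p_1^2+\frac{p_2^2}{t^2}+p_3^2+\frac{(p_3-p_1)^2}{1-p_1^2}\le C\min(|\lambda|,1),\qquad1-p_1^2\ge cn^{-2\nu}. \tag{A.3}$$
In the first row, note that $1-p_1^2=(1-\lambda)^2$ and $p_3-p_1=-p_3(1-\lambda)$.

Let $P_j=p_j(S_0)$, let $g,g'\sim\gamma^n$ be independent, and put
$$W=P_1g,\qquad r=b+P_2g',\qquad v=r+\mathrm iW,\qquad w=P_3(g'+\mathrm ig).$$
All four vectors have coordinate sum zero. Define
$$G_i(x)=e^{v_ix-v_i^2/2}\Big(1+\frac{a(x+w_i-v_i)}{\sqrt n}\Big),\quad\text{so that}\quad\mathcal BG_i(z)=e^{v_iz}\Big(1+\frac{A(z+w_i)}{\sqrt n}\Big). \tag{A.4}$$

For an independent $\xi\sim\gamma^n$, the pair $(\xi+v,\xi+w)$ has mean $(b,0)$ and bilinear covariance blocks $M^2,M,I$. The same holds for $(b+M\varepsilon,\varepsilon)$ under normal errors. These data determine the expectation of any polynomial times the exponential of a linear form. Hence, for $\theta\in\mathbb R^n$ and $\varepsilon\sim\gamma^n$,
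$$E\int e^{\mathrm i\theta^Tx}\prod_iG_i(x_i)\,d\gamma^n=E\Big[e^{\mathrm i\theta^T(b+M\varepsilon)}\prod_i\Big(1+\frac{a(\varepsilon_i)}{\sqrt n}\Big)\Big].$$
The $L^1(\gamma^n)$ norm of $\prod G_i$ is at most $e^{|W|^2/2}$ times a polynomial in $(g,g')$. This is integrable because $p_1^2<1$. Fubini's theorem and uniqueness of Fourier transforms give
$$E\psi(\widehat\varepsilon)=E\,\Pi[G_1,\dots,G_n]+\text{negligible}. \tag{A.5}$$

*Step 2: large values of $v$ and $w$.* For $z,z'\in\mathbb C$, $x=|z|^2+|z'|^2$ and $n\ge n_0(\epsilon)$,
$$\Big|E\Big(1+\frac{a(\xi_1+z)}{\sqrt n}\Big)\Big(1+\frac{a(\xi_1+z')}{\sqrt n}\Big)\Big|\le1+\frac Cn+\frac{C(x+x^d)}{\sqrt n}\le e^{C/n+\epsilon x}. \tag{A.6}$$
Put $y=w-\mathrm iW$. Then $\int|G_i|\,d\gamma=e^{W_i^2/2}E_\xi|1+a(\xi_1+y_i)/\sqrt n|$, and so
$$|\Pi[G_1,\dots,G_n]|\le Ce^{|W|^2/2+\epsilon|y|^2}. \tag{A.7}$$

Next, $\int G_i\overline{G_j}\,d\gamma$ is $e^{v_i\bar v_j}$ times the expectation in (A.6), taken at
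$$z=y_i+r_j+\mathrm i(W_i-W_j),\qquad z'=\bar y_j+r_i+\mathrm i(W_i-W_j).$$
As $\psi$ is symmetric, $|\Pi|$ is at most the $L^2$ norm of the symmetrization of $\prod G_i(x_i)$. Let $\pi$ be a uniform permutation and $W_\pi=(W_{\pi(i)})_i$. Taking $\epsilon\le1/24$, we find
$$|\Pi[G_1,\dots,G_n]|^2\le E_\pi\prod_i\Big|\int G_i\overline{G_{\pi(i)}}\,d\gamma\Big|\le Ce^{|W|^2+2|r|^2+|y|^2}E_\pi e^{-|W-W_\pi|^2/4}. \tag{A.8}$$

Let $\Theta=n\varrho\log^2n$ and $\Theta_0=\Theta/t^2$. Then $\varrho\Theta\to0$ and $\operatorname{tr}\Lambda\le\Theta_0/\log^2n$. Also $\Theta_0\ge\log^2n$, because $t>1$ implies $\operatorname{tr}\Lambda\ge1$. By (A.3), $Z=Ee^{|W|^2/2}$ satisfies
$$\log Z\le C\operatorname{tr}\Lambda\,\log n=o(\Theta_0).$$
Let $\widetilde P$ have density $e^{|W|^2/2}/Z$ with respect to $P$. Under $\widetilde P$ the covariance of $g$ is $(I-P_1^2)^{-1}$.

Let $W'$ be the component of $W$ in the eigenspaces with $|\lambda|\le1/2$. Under both $P$ and $\widetilde P$, the vectors $\operatorname{Re}y$, $\operatorname{Im}y$, $P_2g'/t$ and $W'$ are centred Gaussian with covariance at most $C\Lambda$, by (A.3). Such a vector $X$ satisfies $Ee^{c|X|^2}\le e^{C\operatorname{tr}\Lambda}$, and its coordinates have variance at most $C\varrho/t^2$. Hence the event
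$$\mathcal E_1=\Big\{|y|^2\le\Theta_0,\ \ |P_2g'|^2\le\Theta,\ \ |y|_\infty+|P_2g'|_\infty\le1,\ \ |W'|_\infty^2\le\varrho\Theta\Big\}$$
fails with probability at most $e^{-c\Theta_0}$ under both measures. By (A.7) with small $\epsilon$ and the Cauchy–Schwarz inequality under $\widetilde P$, its complement contributes a negligible amount to (A.5).

The spectral projection on $|\lambda|>1/2$ is at most $2\Lambda$. On $\mathcal E_1$ we therefore have
$$|W|_\infty^2\le2\varrho\Theta+4\varrho|W|^2,\qquad2|r|^2+|y|^2\le9\Theta. \tag{A.9}$$
Suppose in addition that $|W|^2>44\Theta$. Then $x=|W|^2/|W|_\infty^2\ge c/\varrho$. Apply (C1) to the positive and negative parts of $W_iW_j/|W|_\infty^2$. Since $\sum W_i=0$, the two sums have equal means, and these are at most $x$. It follows that
$$P_\pi\big(W^TW_\pi>|W|^2/2\big)\le4e^{-x/72}.$$
The last expectation in (A.8) is thus at most $e^{-|W|^2/4}+4e^{-c/\varrho}\le5e^{-11\Theta}$. Consequently $|\Pi|\le Ce^{|W|^2/2-\Theta}$, and this region contributes at most $CZe^{-\Theta}$ to (A.5).

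We may therefore restrict (A.5) to $\mathcal E=\mathcal E_1\cap\{|W|^2\le44\Theta\}$. Under $P$ the covariance of $W$ is at most $C\Lambda$, so $P(\mathcal E^c)$ is negligible as well.

*Step 3: expansion on $\mathcal E$.* Put $\omega_i=|v_i|+|w_i|+n^{-1/2}$ and $\Omega_k=\operatorname{av}(\omega^k)$. By (A.9) and $|b|_\infty^4\le n\varrho^2$, we have $\max\omega_i\le C$ and $\sqrt n\,\Omega_2\to0$ uniformly on $\mathcal E$. Consequently
$$\Omega_2\le\sqrt n\,\Omega_3,\qquad \Omega_3+\sqrt n\,\Omega_2^2+n\Omega_3^2\le C\sqrt n\,\Omega_4 ,$$
where we used $\omega_i\ge n^{-1/2}$ and $\Omega_3^2\le\Omega_2\Omega_4$.

From (A.2) and (A.4),
$$G_i=1+a/\sqrt n+v_iH_1+O_*(\omega_i^2).$$
Let $G=n^{-1}\sum G_i=1+a^\circ/\sqrt n$ and $u_i=G_i-G$. Then
$$a^\circ=a+O_*(\sqrt n\,\Omega_2),\qquad u_i=v_iH_1+O_*(\omega_i^2+\Omega_2).$$
Proposition A.2 and the bound on third derivatives give $\ddot\beta(a^\circ)[H_1,H_1]=O(\sqrt n\,\Omega_2)$. Proposition A.1 now yields
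$$\Pi[G_1,\dots,G_n]=\beta(a^\circ)+O(\sqrt n\,\Omega_4).$$

Apply Proposition A.2 with $\mu=\operatorname{av}(v^2)$. It gives $\beta(a^\circ)=\beta(\widetilde a)$, where, with $\zeta=z/\sqrt{1+\mu}$,
$$\mathcal B\widetilde a(z)=\sqrt n\big\{e^{-\mu\zeta^2/2}\operatorname{av}(e^{v\zeta})-1\big\}+e^{-\mu\zeta^2/2}\operatorname{av}\big(e^{v\zeta}A(\zeta+w)\big).$$
Since $\operatorname{av}(v)=\operatorname{av}(w)=0$, Taylor's formula shows that $\mathcal B\widetilde a(z)-A(z)$ equals
$$\frac{\sqrt n}6\operatorname{av}(v^3)z^3+\Big\{\operatorname{av}(vw)-\frac\mu2\Big\}zA'(z)+\frac12\operatorname{av}(w^2)A''(z)+\operatorname{av}(A(w)) \tag{A.10}$$
up to $O(\sqrt n\,\Omega_4e^{|z|^2/4})$. The last term of (A.10) is $O(\Omega_3)$. It is included so that the remainder vanishes at $z=0$.

Let $\Delta$ be the polynomial with transform (A.10). By (A.2), $\widetilde a=a+\Delta+O_*(\sqrt n\,\Omega_4)$ and $\|\Delta\|_*\le C\sqrt n\,\Omega_3$. Hence, on $\mathcal E$,
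$$\Pi[G_1,\dots,G_n]=\beta(a)+\dot\beta(a)[\Delta]+O(\sqrt n\,\Omega_4).$$

*Step 4: expectations.* By [A 2] and (A.3), $E\Omega_4\le C\varrho^2$. The contribution of $\mathcal E^c$ to $E\Delta$ is negligible by the Cauchy–Schwarz inequality. Finally, $Ew_i^k=0$ for $k\ge1$, and
$$E\operatorname{av}(v^3)=\kappa,\qquad E\operatorname{av}(vw)=-\frac{\operatorname{tr}S_0}n,\qquad E\mu=\operatorname{av}(b^2)+\frac{\operatorname{tr}(S_0^2-2S_0)}n.$$
As $\mathcal B(Na)=zA'(z)$, we obtain $E\Delta=\sqrt n\kappa H_3/6-R\,Na/2$. This proves (2.1). □

### A.3 Proof of Theorem 2.2

A test that is invariant under $x\mapsto-x$ has $\dot\beta(0)[H_3]=0$. The first assertion therefore follows from Theorem 2.1.

Given $Y$, the bootstrap sample follows model (1.1) with normal errors and
$$b^*=(\sigma/\widehat\sigma)\{Sb+(I-S)S\varepsilon\}.$$
W.o.p. we have $\widehat\sigma\ge\sigma/2$ and $|(I-S)S\varepsilon|_\infty^2\le\varrho\log^2n$. Then [A 2] holds for $b^*$ with $C\varrho\log^2n$ in place of $\varrho$ and a smaller $\delta$. Theorem 2.1, applied to the tests $I\{T\le x\}$, gives
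$$\sup_x|F^*(x)-F_T(x)|\le\eta:=C\sqrt n\varrho^2\log^4n.$$

Thus w.o.p. the two tests can disagree only if $\chi(\widehat\varepsilon)=1$, where $\chi=I\{|F_T(T)-1+\alpha|\le\eta\}$. This is an invariant test with $\int\chi\,d\gamma^n\le2\eta$.

Let $j$ be even. For $u$ in a bounded set of complex centred polynomials of fixed degree, $\int|1+u/\sqrt n|^j\,d\gamma\le1+C/n$. By Hölder's inequality, the function $\beta$ belonging to $\chi$ is $O(\eta^{1-1/j})$ on such sets. By Cauchy's estimate so are its derivatives in (2.1). As $R$ and $\sqrt n\kappa$ are bounded, Theorem 2.1 yields $E\chi(\widehat\varepsilon)=O(\eta^{1-1/j})$. It remains to choose $j$ large. □

### A.4 Proof of Theorem 3.1

Expectations now refer to normal errors. Define $\ell$ and Pinsker's weights by
$$\ell^{2s+1}=\frac{nL^2(s+1)(2s+1)}{2s(2\pi)^{2s}},\qquad\lambda_k=(1-|k/\ell|^s)_+.$$
Then $n\asymp\ell^{2s+1}$ and $R_n^*\asymp\ell^{-2s}$. Riemann sums over $k\in\mathbb Z$ give
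$$\frac1n\sum_k\lambda_k\sim R_n^*\sim\frac{L^2}{(2\pi\ell)^{2s}}+\frac1n\sum_k\lambda_k^2,\qquad\frac1n\sum_{k\ne0}\frac{|2\pi k|^{2s}\lambda_k}{1-\lambda_k}\to L^2. \tag{A.11}$$

Put $U=n^{-1/2}\sum a(\varepsilon_i)$, $u=\|a\|z_\alpha$ and $c_0=\exp(u-\|a\|^2/2)$. Note that $c_0\varphi(z_\alpha)=\varphi(z_\alpha-\|a\|)$. W.o.p.,
$$\log\mathcal L=U-\|a\|^2/2+O(n^{-1/2+\epsilon}). \tag{A.12}$$
By the Berry–Esseen theorem, the Neyman–Pearson threshold for $\mathcal L$ is $c_n=c_0+O(n^{-1/2+\epsilon})$. Since $B^0_{n,n}=c_n\alpha+E(\mathcal L-c_n)_+$, every random variable $\psi$ with values in $[0,1]$ satisfies
$$B^0_{n,n}-E\psi\mathcal L=c_n(\alpha-E\psi)+E\big[(1-\psi)(\mathcal L-c_n)_++\psi(c_n-\mathcal L)_+\big]. \tag{A.13}$$

*Step 1: no test loses less.* Fix $\delta\in(0,1)$ and $\sigma=1$. Draw $m$ independently of $\varepsilon$. Give it independent centred normal coefficients at $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$, $1\le k<\ell$, with variances $(1-\delta)\lambda_k/\{n(1-\lambda_k)\}$. By (A.11) the sum defining $\mathcal W$ has mean $(1-\delta)L^2+o(1)$, and its variance is $O(1/\ell)$. Hence $m\in\mathcal W$ w.o.p.

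Let $\psi=\psi(Y)$ be any test admitted in Section 3. Up to negligible terms, $E\psi\le\alpha$ and the smallest power of $\psi$ is at most $E\psi\mathcal L$. It therefore suffices to bound the last term of (A.13) from below.

Write $\varepsilon=\mu+e$ with $\mu=E[\varepsilon\mid Y]$. Then $\mu\sim\mathcal N(0,I-\Sigma)$, and $e\sim\mathcal N(0,\Sigma)$ is independent of $Y$. The matrix $\Sigma$ is circulant. Its eigenvalues are $(1-\delta)\lambda_k/(1-\delta\lambda_k)$ for $k\ne0$, and zero for $k=0$. Its diagonal entry $r$ satisfies
$$1-\delta+o(1)\le r/R_n^*\le1+o(1),\qquad|\Sigma_{il}|\le r,\qquad\sum_l\Sigma_{il}^2\le r.$$

Let $H_k(x;v)=v^{k/2}H_k(x/\sqrt v)$. Insert into $U$ the addition formula
$$H_k(\mu_i+e_i)=\sum_j\binom kjH_{k-j}(\mu_i;1-r)H_j(e_i;r).$$
The part of $U$ with indices $k\ge3$ and $j\ge2$ has second moment at most $C(r^j+\sum_{l\ne1}|\Sigma_{1l}|^k)=O(r^2)$. With $a_r=\sum a_kH_k(\cdot\,;1-r)$ we get, w.o.p.,
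$$U=V+n^{-1/2}a_r'(\mu)^Te+O(n^\epsilon r),\qquad V=n^{-1/2}\sum_ia_r(\mu_i).$$
The middle term equals $\widehat\tau Z$, where $\widehat\tau^2=n^{-1}a_r'(\mu)^T\Sigma a_r'(\mu)$ and $Z\sim\gamma$ is independent of $Y$.

To evaluate $\widehat\tau$, note that $n^{-1}a'(\varepsilon)^T\Sigma a'(\varepsilon)$ has mean $\tau^2:=r\|a'\|^2$ and variance $O(r/n)=O(r^2/\ell)$. The difference $\Delta=a'(\varepsilon)-a_r'(\mu)$ satisfies
$$E\Delta_i\Delta_l=\sum_kk^2a_k^2(k-1)!\,\big\{I_{il}-(I_{il}-\Sigma_{il})^{k-1}\big\}.$$
This is $O(r)$ for $i=l$ and $O(\Sigma_{il}^2)$ otherwise, so $n^{-1}E\Delta^T\Sigma\Delta=O(r^2)$. Hence $\widehat\tau/\tau=1+O(n^{-c})$ w.o.p., and therefore
$$U=V+\tau Z+o(\tau)\quad\text{w.o.p.} \tag{A.14}$$

The variable $V$ has mean zero and variance $\|a\|^2+O(r)$. Write $\mu=(I-\Sigma)^{1/2}\xi$ with $\xi\sim\gamma^n$. As a function of $\xi$,
$$|\nabla V|^2\le\operatorname{av}(a_r'(\mu)^2),\qquad\|\nabla^2V\|_{\rm op}\le n^{-1/2}\max_i|a_r''(\mu_i)|.$$
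By (C2), the total variation distance of $V$ from $\mathcal N(0,\|a\|^2)$ is $O(n^{-1/2+\epsilon}+r)=o(\tau)$.

Fix $J>0$ and put $X=(V-u)/\tau$. On $\{|X|\le J,\ |Z|\le J\}$, (A.12) and (A.14) give $\mathcal L-c_n=c_0\tau(X+Z+o(1))$ w.o.p. Let
$$h_J(x)=E\big[(Z-|x|)_+I\{|Z|\le J\}\big].$$
Both $\psi$ and $X$ are functions of $Y$. Conditioning on $Y$ shows that, uniformly in $\psi$, the last term of (A.13) is at least
$$c_0\tau\,Eh_J(X)-o(\tau^2)=\tau^2\Big\{\frac{c_0\varphi(z_\alpha)}{\|a\|}\int h_J(x)\,dx+o(1)\Big\}.$$
As $J\to\infty$ the integral tends to $EZ_+^2=1/2$. Letting $\delta\to0$ proves "$\ge$" in (3.1).

*Step 2: two smoothers.* Frequencies now range over $-n/2<k\le n/2$. Let $S$ be circulant with eigenvalues $\lambda_k$. The vector $b$ has discrete Fourier coefficients $\widehat b_k=(1-\lambda_k)\widetilde\theta_k$, where $\widetilde\theta_k=\sum_j\theta_{k+jn}$.

Uniformly on $\mathcal W$, the Cauchy–Schwarz inequality gives $\sum|\widetilde\theta_k-\theta_k|^2\le Cn^{-2s}$, and hence $\sum|k|^{2s}|\widetilde\theta_k|^2\le C$. It follows that
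$$\operatorname{av}(b^2)\le\frac{(1+o(1))L^2}{(2\pi\ell)^{2s}},\qquad\sum_k|\widehat b_k|\le C\ell^{1/2-s},\qquad\sum_{|k|>x}|\widehat b_k|^2\le Cx^{-2s}. \tag{A.15}$$
By (A.11), $R\le(1+o(1))R_n^*$. Since $\operatorname{av}(b^4)\le|b|_\infty^2\operatorname{av}(b^2)$, assumption [A 2] holds with $\varrho=C\ell^{1/2}R_n^*$. The remainder in (2.1) is $O(\ell^{3/2-s}R_n^*)$.

Put $\ell_1=\ell^{4/3}$ and $t_1=\ell^{2/5}$. Let $S'$ be circulant with eigenvalues $1+t_1(1-\lambda_k)$ for $|k|\le\ell_1$, and zero otherwise. Split $b=b^{\le}+b^{>}$ at the frequency $\ell_1$. Then $b'=(I-S')m=-t_1b^\le+b^>$. Assumption [A 2] holds for $S'$ with $\varrho'=Ct_1^2\varrho$, because $\sqrt n\varrho'\asymp\ell^{9/5-s}$.

Independently of the data, use $S'$ with probability $q=1/(1+t_1^3)$, and $S$ otherwise. For $S'$ we have
$$qR'=O(\ell^{-1/15}R_n^*),\qquad q\sqrt n\varrho'^2=O(\ell^{19/10-s}R_n^*).$$
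The skewness terms combine to
$$(1-q)\kappa+q\kappa'=(1-q)\operatorname{av}\big\{(b^\le+b^>)^3-(b^\le-b^>/t_1)^3\big\}.$$
The Fourier expansion of this average involves only triples with $k_1+k_2+k_3\equiv0\pmod n$ in which one frequency exceeds $\ell_1$ in modulus. A second frequency then exceeds $\ell_1/2$. By (A.15) and the Cauchy–Schwarz inequality,
$$\sqrt n\,|(1-q)\kappa+q\kappa'|\le C\sqrt n\,\ell^{1/2-s}\ell_1^{-2s}=O(\ell^{1-2s/3}R_n^*).$$

All these error terms are $o(R_n^*)$, because $s\ge2$. By Theorem 2.1, an invariant test applied to the selected residuals rejects under [A 1] with probability
$$\beta(a)-\tfrac12R\,\dot\beta(a)[Na]+o(R_n^*), \tag{A.16}$$
uniformly in the test, in $m\in\mathcal W$ and in $\sigma$.

*Step 3: a test attaining the bound.* Let $\eta_n=o(R_n^*)$ bound the remainder in (A.16) for $a=0$. Let $\psi$ reject for large values of
$$\widehat U(x)=n^{-1/2}\sum_ia\Big(\frac{x_i-\operatorname{av}(x)}{s_x}\Big),$$
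where $s_x$ is the empirical standard deviation, and put $\psi=0$ if $s_x=0$. Choose its size under $\gamma^n$ to be $\alpha-\eta_n$. Applied to the selected residuals, it has level at most $\alpha$ on $\mathcal W$.

Since $Ea'(\varepsilon_1)=E\varepsilon_1a'(\varepsilon_1)=0$, Taylor's formula gives $\widehat U(\varepsilon)=U+O(n^{-1/2+\epsilon})$ w.o.p. The critical value is thus $u+O(n^{-1/2+\epsilon})$.

For $\psi=\psi(\varepsilon)$, the last integrand in (A.13) therefore vanishes w.o.p. unless $|U-u|\le Cn^{-1/2+\epsilon}$. There it is $O(n^{-1/2+\epsilon})$. The Berry–Esseen theorem gives
$$B^0_{n,n}-\beta(a)=O(\eta_n+n^{-1+2\epsilon})=o(R_n^*).$$

By Le Cam's third lemma, $\beta(a+\theta Na)\to\Phi(\|a\|+\theta\|a'\|^2/\|a\|-z_\alpha)$ for real $\theta$. By (A.1) and Vitali's theorem,
$$\dot\beta(a)[Na]\to\varphi(z_\alpha-\|a\|)\,\|a'\|^2/\|a\|.$$
Together with (A.16) and $R\le(1+o(1))R_n^*$, this proves "$\le$" in (3.1). If $a$ is even, then $\dot\beta(0)[H_3]=\dot\beta(a)[H_3]=0$, and $S'$ is not needed.

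*Step 4: the deficiency.* Let $j\asymp\ell$. Write $\mathcal L=\mathcal L'\mathcal L''$, where $\mathcal L''$ belongs to the last $j$ errors. We have $B^0_{n,n}=\min_{x>0}\{x\alpha+E(\mathcal L-x)_+\}$, and likewise for $B^0_{n,n-j}$ and $\mathcal L'$. Both minimizers tend to $c_0$.

The difference $B^0_{n,n}-B^0_{n,n-j}$ therefore lies between the values, at these two minimizers, of
$$E(\mathcal L-x)_+-E(\mathcal L'-x)_+=E\big[|\mathcal L-x|\,I\{(\mathcal L>x)\ne(\mathcal L'>x)\}\big].$$
The identity uses independence and $E\mathcal L''=1$.

W.o.p., $y=\log\mathcal L''$ equals $n^{-1/2}\sum_{i>n-j}a(\varepsilon_i)+O(n^\epsilon j/n)$. Given such a $y$, the last integrand is a function of $\log\mathcal L'$ with total variation $O(|y|)$. The law of $\log\mathcal L'$ has Kolmogorov distance $O(n^{-1/2+\epsilon})$ from $\mathcal N(-\|a\|^2/2,\|a\|^2)$. The conditional expectation is therefore
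$$(1+o(1))\frac{c_0\varphi(z_\alpha)}{2\|a\|}\,y^2+O(|y|n^{-1/2+\epsilon}).$$
Integrating over $y$ yields
$$B^0_{n,n}-B^0_{n,n-j}\sim\varphi(z_\alpha-\|a\|)\,\|a\|\,\frac j{2n}.$$
Compare this with (3.1) for $j\sim(1\pm\delta)nR_n^*\|a'\|^2/\|a\|^2$. Since $B^0_{n,j}$ is nondecreasing in $j$ and $\delta$ is arbitrary, (3.2) follows. □
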